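# Convergence Rates for Multivariate Smoothing Splines with Irregular and Clustered Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $g$ is observed with uncorrelated errors at $n$ knots in a bounded domain $\Omega\subset\mathbb R^d$, and is estimated by a smoothing spline of order $m>d/2$ with parameter $\lambda$. The penalty is taken over $\Omega$ (smooth boundary) or over $\mathbb R^d$ (Lipschitz boundary). For $g$ of smoothness $q$ in the scale generated by the penalty, and nearly equidistributed knots, Cox bounded the mean square $H^p$ error by $\lambda^{(q-p)/m}+n^{-1}\lambda^{-(2p+d)/2m}$.

For real $0\le p<2m-d/2$ and $\max(p,d/2)<q\le 2m$, we give upper and lower bounds for every knot set whose resolution is below a fixed constant. If $p\le m\le q$, Cox's bound holds uniformly in $g$ and the noise level if and only if the knots have enough mass in each ball of radius comparable to $\lambda^{1/2m}$. For other $p,q$, clustering can enlarge the bias, but not the order of the variance. Our bound on this loss is sharp when $d\ge2$ and $2m\ge d+2$, up to a logarithm if $2m=d+2$. For smooth design densities bounded above and below, and $\lambda$ of optimal order, we also find the exact Kolmogorov discrepancy that guarantees the bound, up to $q=2m+p$. This shows that the theorem of Cox's 1982 report fails for $q>2m+3d/2$.

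*AMS Subject Classifications:* 62G08, 41A15, 41A25.

*Key Words:* smoothing spline, thin plate spline, Sobolev norms, clustered knots, discrepancy.

## Significance and Explanation

Error bounds for smoothing splines usually assume that the observation sites are evenly spread. We separate the effect of gaps between sites from that of clusters. Gaps always limit the worst case accuracy. Clusters can change its order only when high derivatives or rough functions are estimated.

## 1. Introduction

Let $t_1,\dots,t_n$ be knots, not necessarily distinct, in a bounded domain $\Omega\subset\mathbb R^d$. We observe
$$z_k=g(t_k)+\varepsilon_k,\qquad 1\le k\le n.$$
Write $F_n$ for the empirical distribution of the knots and $B(x,r)$ for a closed ball. The space $H^s=W_2^s(\Omega)$ has norm $\|\cdot\|_s$. The seminorm of order $m$ is $|\cdot|_m$, and $(\cdot,\cdot)$ is the inner product of $L_2(\Omega)$.

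**Assumption 1.** The $\varepsilon_k$ are uncorrelated, with mean zero and variance $\sigma^2$.

**Assumption 2.** The order $m$ is an integer with $\rho:=m-d/2>0$. The penalty is
$$J(h)=\sum_{|\alpha|=m}c_\alpha\int (D^\alpha h)^2,\qquad c_\alpha>0.$$
Either **(I)** the integral is over $\Omega$ and $\partial\Omega$ is $C^\infty$, or **(II)** it is over $\mathbb R^d$ and $\partial\Omega$ is Lipschitz.

Case (II) includes thin plate splines.

**Definition 1.1.** The smoothing spline $g_{n\lambda}=Sz$ minimizes $n^{-1}\sum_k(z_k-h(t_k))^2+\lambda J(h)$. We write $Sg$ when $z_k=g(t_k)$, and put $b=\lambda^{1/2m}$.

We take $0<\lambda\le1$. We also suppose that no nonzero polynomial of degree less than $m$ vanishes at all the knots, so that the minimizer is unique.

Smoothness is measured in the spaces $N^q$ of Section 3, with norms $[\cdot]_q$. They equal $H^q$ for $q\le m$, and for larger $q$ they incorporate the natural boundary conditions. Theorem 5.1 of Cox [3] asserts, in case (I), that
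$$E\|g_{n\lambda}-g\|_p^2=O\big(\lambda^{(q-p)/m}+n^{-1}\lambda^{-(2p+d)/2m}\big).\tag{1.1}$$
It assumes $m>3d/2$, an integer $p<2m-3d/2$, and $\max(p,d)<q\le2m+p$. It also assumes $d_n:=\sup|F-F_n|=o(b^{5d/2})$ for a distribution function $F$ with a smooth positive density. The proof, like the abstract theory in [4], compares the spline with a continuous problem.

Later work uses other regularity conditions on the knots. Utreras [17] treated quasi-uniform knots with $q=m$; see also [2]. Sanz-Alonso [13] found the exact order of the $L_2$ risk of Matérn regression for $d/2<q\le2m$, with quasi-uniform knots on a torus. For independent knots with a density bounded above and below, optimal rates with $p\le m$ are given in [5], [7], [18]. For interpolation of exact data, the ranges $q<m$ and $p>m$ are treated in [11] and [6], with bounds that involve the separation of the knots.

We use neither a limiting density nor a separation distance. The knots enter through two numbers.

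**Definition 1.2.** The *resolution* $\beta$ is the least $r\ge b$ such that
$$F_n(B(x,r))\ge\lambda r^{d-2m}\quad\text{for all }x\in\Omega .$$
The *clustering index* is $M=\lambda^{-1}\beta^{2m-d}\sup_{x\in\mathbb R^d}F_n(B(x,\beta))\ge1$.

The resolution is modelled on the critical radius of a Schrödinger operator [14] and on Silverman's local bandwidth [15]. Unless stated otherwise, $p$ and $q$ are real and
$$0\le p<2m-d/2,\qquad \max(p,d/2)<q\le2m.\tag{1.2}$$
Put
$$\tau=\frac{\max(p-m,\;m-q,\;0)}{\rho}\in[0,1),\qquad \Phi(y)=\int_1^{2y}s^{2m-2p-d-1}\,ds .$$
Our main result, Theorem 5.1, shows that whenever $\beta$ is below a fixed constant,
$$E\|g_{n\lambda}-g\|_p^2\le C\Big\{M^\tau\beta^{2(q-p)}[g]_q^2+\sigma^2n^{-1}\lambda^{-(2p+d)/2m}\,\Phi(\beta/b)\Big\}.\tag{1.3}$$
It also gives lower bounds, and has the following consequence.

**Corollary 1.3.** *Suppose Assumptions 1 and 2 and (1.2) hold, and that $\lambda$ is of exact order $n^{-2m/(2q+d)}$. In order that*
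$$\sup_{[g]_q\le1}E\|g_{n\lambda}-g\|_p^2=O\big(n^{-2(q-p)/(2q+d)}\big),$$
*it is necessary that, for some $K,c>0$ and all large $n$,*
$$F_n(B(x,Kb))\ge cb^d\quad\text{for all }x\in\Omega.\tag{1.4}$$
*If $p\le m\le q$, then (1.4) is also sufficient. In general it is sufficient together with $\sup_xF_n(B(x,b))=O(b^d)$.*

**Remarks 1.4.** (i) Let $d\ge2$ and $2m\ge d+2$. Theorem 6.1 shows that the exponent $\tau$ cannot be lowered. For these $d$ and $m$, condition (1.4) alone is therefore sufficient exactly when $p\le m\le q$. We do not claim that $\tau$ is sharp when $d=1$ or $2m=d+1$.

(ii) Theorem 7.1 returns to discrepancy conditions and covers $q\le2m+p$. For $q\le 2m$ it replaces $d_n=o(b^{5d/2})$ by $d_n=O(b^d)$. It contains Cox's theorem for $q\le2m+3d/2$ and disproves it for larger $q$. Statements about Cox's theorem refer to the report [3].

The proofs work directly with the discrete Green's operator. For $p\le m\le q$, the upper bound on the bias is a familiar combination of a sampling inequality [2], [17] with the duality argument for superconvergence [9]. Three further arguments give the rest.

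- A spectral splitting at the finer scale $\beta M^{-1/2\rho}$ produces the factor $M^\tau$.
- The residual map is a contraction, which bounds the variance independently of $M$.
- A cluster of $m+1$ almost collinear sites attains the loss in the bias.

The constants in $\lesssim$ and $\asymp$ depend only on $\Omega,J,p,q$, unless we say otherwise.

## 2. The Variational Problem

Let $A=(-1)^m\sum c_\alpha D^{2\alpha}$. For $u\in H^m$, put $a(u,u)=J(u)$ in case (I). In case (II), let $a(u,u)$ be the minimum of $J$ over all extensions of $u$ to $\mathbb R^d$.

**Proposition 2.1.** *This defines a symmetric bilinear form with $a(u,u)\asymp|u|_m^2$. The associated self-adjoint operator $\mathcal A$ in $L_2(\Omega)$ agrees with $A$ on $C_c^\infty(\Omega)$, and its domain embeds continuously in $H^{2m}$.*

*Proof.* In case (I) only the last assertion needs comment. It is elliptic regularity for the natural boundary value problem; see [1, Sections 9–10] and [3, Sections 2–3].

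In case (II), subtract from $u$ a polynomial $P$ of degree less than $m$ with $\|u-P\|_m\lesssim|u|_m$, extend, and add $P$ back. This gives $a(u,u)\asymp|u|_m^2$. The minimal extension $U$ is $J$-orthogonal to the functions vanishing on $\Omega$. Hence it is linear in $u$, and $a(u,V|_\Omega)=J(U,V)$ whenever $J(V)<\infty$. Taking $V\in C_c^\infty(\Omega)$ gives $\mathcal AV=AV$.

If $\mathcal Au=w\in L_2(\Omega)$, then $AU=w1_\Omega$ on $\mathbb R^d$. Interior regularity gives $U\in H^{2m}_{\rm loc}(\mathbb R^d)$. The embedding is continuous by the closed graph theorem. ∎

Set
$$\nu=\lambda^{-1}\beta^{2m}F_n,\qquad \mathcal E(u,v)=\int uv\,d\nu+\beta^{2m}a(u,v).$$
Then $\nu(B(x,\beta))\ge\beta^d$ for $x\in\Omega$, and $\nu(B(x,\beta))\le M\beta^d$ for all $x$. The restriction of the spline to $\Omega$ is characterized by
$$\lambda a(Sz,v)=n^{-1}\sum_k\big(z_k-Sz(t_k)\big)v(t_k),\qquad v\in H^m.\tag{2.1}$$
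For $g\in H^m$ it follows that
$$\mathcal E(g-Sg,v)=\beta^{2m}a(g,v),\qquad v\in H^m.\tag{2.2}$$

We use the following sampling inequality [2, Theorem 4.1]. There is $h_0>0$ such that, if $X\subset\Omega$ is finite and every point of $\Omega$ is within $h\le h_0$ of $X$, then
$$\|v\|_0^2\lesssim h^{2m}|v|_m^2+h^d\sum_{x\in X}v(x)^2,\qquad v\in H^m.\tag{2.3}$$

**Proposition 2.2.** *There is $r_0\in(0,1]$ such that $\beta\le r_0$ implies $\|v\|_0^2\lesssim\mathcal E(v,v)$ for all $v\in H^m$.*

*Proof.* Take a maximal $3\beta$-separated set $\{x_i\}\subset\Omega$. In each of the disjoint balls $B(x_i,\beta)$, choose a knot $y_i$ at which $|v|$ is least. Then $\beta^d\sum v(y_i)^2\le\int v^2d\nu$. Apply (2.3) to $\{y_i\}$ with $h=4\beta$. ∎

## 3. Function Spaces

Let $\phi_j$ be an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\gamma_j\ge0$. For $u=\sum u_j\phi_j$, real $s$ and $0<r\le1$, define
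$$[u]_{s,r}^2=\sum_j(1+r^{2m}\gamma_j)^{s/m}u_j^2,\qquad [u]_s=[u]_{s,1}.$$
Let $N^s$ be the corresponding Hilbert space. The norms increase with $s$, and $[\cdot]_{-s,r}$ is dual to $[\cdot]_{s,r}$. Proposition 2.1 and interpolation give $N^s=H^s$ for $0\le s\le m$, and $N^s\subset H^s$ for $0\le s\le 2m$. In case (I) and in this range, these are the spaces $N_m^s(\Omega)$ of [3].

To *split $u$ at scale $r$* is to write $u=u'+u''$, where $u'$ contains the terms with $r^{2m}\gamma_j\le1$. For $0\le s\le t\le2m$, comparison of coefficients gives
$$r^s\|u\|_s\lesssim[u]_{s,r}=[(1+r^{2m}\mathcal A)u]_{s-2m,r},\qquad [r^{2m}\mathcal Au]_{s-2m,r}\le r^s[u]_s,\tag{3.1}$$
$$\|u''\|_0\le r^s[u]_s,\qquad [u']_t\lesssim r^{s-t}[u]_s,\qquad [u']_{2m,r}\le2\|u\|_0.\tag{3.2}$$

On $\mathbb R^d$ put $\|V\|_{s,r}^2=\int(1+r^2|\xi|^2)^s|\hat V(\xi)|^2d\xi$. Stein's extension operator [16, Chapter VI] is bounded on all Sobolev spaces of nonnegative order. So for $0\le s\le2m$, the extension $V$ of $v$ satisfies
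$$\|V\|_{s,r}\lesssim\|v\|_0+r^s\|v\|_s\lesssim[v]_{s,r}.\tag{3.3}$$

**Lemma 3.1.** *Let $d/2<s\le2m$, and let $\pi$ be a measure on $\Omega$ with $\pi(B(x,r))\le Lr^d$ for all $x$. Then*
$$\int V^2d\pi\lesssim L\|V\|_{s,r}^2,\qquad [w\pi]_{-s,r}\lesssim L^{1/2}\|w\|_{L_2(\pi)} .$$
*Moreover, for every $t\in\Omega$,*
$$\sum_{\gamma_j\le r^{-2m}}\phi_j(t)^2\lesssim r^{-d}.\tag{3.4}$$

*Proof.* For the first bound, rescale to $r=1$ and sum the inequalities $\sup_QV^2\lesssim\|V\|^2_{H^s(Q)}$ over unit cubes $Q$. The second follows from (3.3), Cauchy–Schwarz and duality. Taking $\pi=\delta_t$ gives $[\delta_t]_{-m,r}^2\lesssim r^{-d}$, which implies (3.4). ∎

**Lemma 3.2.** *Fix a smooth $\chi$ supported in the open unit ball. Let $B(x_i,\ell)\subset\Omega$ be disjoint balls with $\ell\le1$, and put $\chi_i=\chi((\cdot-x_i)/\ell)$. For $0\le s\le2m$, with constants depending also on $\chi$,*
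$$[\chi_i]_s\lesssim\ell^{d/2-s},\qquad \sum_i(v,\ell^{2m}A\chi_i)^2\lesssim\ell^{d+2s}\|v\|_s^2 .$$

*Proof.* Both bounds are immediate for $s=0$. For $s=2m$ use $\mathcal A\chi_i=A\chi_i$ and $(v,A\chi_i)=(Av,\chi_i)$. Then interpolate. ∎

For a fixed $\chi\ne0$ we write $\psi_i=\ell^{2m}A\chi_i$. These are rescaled copies of $A\chi\neq0$. Thus they are uniformly bounded, $\|\psi_i\|_0^2\asymp\ell^d$, and $[\psi_i]_s\lesssim\ell^{d/2-s}$.

We shall also use that $\Omega\cap B(x,r)$ contains a ball of radius $\gtrsim r$ whenever $x\in\Omega$ and $r\le1$.

## 4. The Discrete Green's Operator

Suppose $\beta\le r_0$. By Proposition 2.2, $[v]_{m,\beta}^2\lesssim\mathcal E(v,v)$. So for each $\phi\in N^{-m}$ there is a unique $G\phi\in H^m$ with $\mathcal E(G\phi,v)=\langle\phi,v\rangle$ for all $v\in H^m$. The operator $G$ is symmetric, and taking $v=G\phi$ gives
$$[G\phi]_{m,\beta}+\|G\phi\|_{L_2(\nu)}\lesssim[\phi]_{-m,\beta}.\tag{4.1}$$

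**Theorem 4.1.** *If $\beta\le r_0$ and $d/2<s<2m-d/2$, then, with a constant depending also on $s$,*
$$[G\phi]_{s,\beta}\lesssim M^{|s-m|/2\rho}\,[\phi]_{s-2m,\beta},\qquad \phi\in N^{-m}\cap N^{s-2m}.$$

*Proof.* First let $s\ge m$ and $[\phi]_{s-2m,\beta}=1$. Put $y=G\phi$. By (4.1), $[y]_{m,\beta}+\|y\|_{L_2(\nu)}\lesssim1$. Also
$$(1+\beta^{2m}\mathcal A)y=\phi+y-y\nu.\tag{4.2}$$
Let $R=M^{1/2\rho}$ and $\ell=\beta/R$, and split at scale $\ell$. For the low frequencies,
$$[y']_{s,\beta}\lesssim R^{s-m}[y]_{m,\beta}\lesssim R^{s-m}.$$
At the high frequencies, $1+\beta^{2m}\gamma_j\ge\frac12R^{2m}(1+\ell^{2m}\gamma_j)$. Hence (3.1) and (4.2) give
$$[y'']_{s,\beta}\lesssim1+R^{s-2m}[y\nu]_{s-2m,\ell}.$$
Every ball of radius $\ell$ has $\nu$-mass at most $M\beta^d=R^{2m}\ell^d$. Since $2m-s>d/2$, Lemma 3.1 gives $[y\nu]_{s-2m,\ell}\lesssim R^m$. Thus $[y]_{s,\beta}\lesssim R^{s-m}$.

If $s<m$, apply this result with $2m-s$ in place of $s$. For $\zeta\in N^{-s}$,
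$$|\langle\zeta,G\phi\rangle|=|\langle\phi,G\zeta\rangle|\lesssim R^{m-s}[\phi]_{s-2m,\beta}[\zeta]_{-s,\beta}.$$
Duality completes the proof. ∎

## 5. Main Theorem

Define the worst case squared bias and the variance by
$$\mathcal B=\sup_{[g]_q\le1}\|g-Sg\|_p^2,\qquad \mathcal V=E\|S\varepsilon\|_p^2 .$$

**Theorem 5.1.** *Suppose Assumptions 1 and 2 and (1.2) hold. There is $r_1>0$, depending only on $\Omega$ and $J$, such that for all $n$, all $\lambda$ and all knots with $\beta\le r_1$,*
$$\beta^{2(q-p)}\lesssim\mathcal B\lesssim M^\tau\beta^{2(q-p)},\tag{5.1}$$
$$\sigma^2n^{-1}\beta^{-2p-d}\lesssim\mathcal V\lesssim\sigma^2n^{-1}b^{-2p-d}\,\Phi(\beta/b).\tag{5.2}$$
*The maximum of $E\|g_{n\lambda}-g\|_p^2$ over $[g]_q\le\theta$ is $\theta^2\mathcal B+\mathcal V$. In particular, (1.3) holds.*

**Remark 5.2.** If $p\le m\le q$, then (5.1) gives the exact order of the bias for every such knot set. If $\beta=O(b)$, then (5.2) gives the exact order of the variance for every $p<2m-d/2$, however the knots cluster. If $p>m-d/2$, then $\Phi$ is bounded, so the variance term of (1.1) needs only $\beta\le r_1$.

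*Proof of Theorem.* Since $S$ is linear and the errors have mean zero,
$$E\|g_{n\lambda}-g\|_p^2=\|g-Sg\|_p^2+\mathcal V.$$
The next two lemmas give (5.1) and (5.2). ∎

**Lemma 5.3.** *The upper bound in (5.1) holds if $\beta\le r_0$. Without any restriction on $\beta$, we have $\mathcal B\gtrsim\min(\beta,1)^{2(q-p)}$.*

*Proof.* Let $s$ be the point of $[p,q]$ nearest to $m$. Then $d/2<s<2m-d/2$ and $|s-m|=\rho\tau$. For $g\in N^q\cap H^m$, equation (2.2) says that $g-Sg=G(\beta^{2m}\mathcal Ag)$. By (3.1) and Theorem 4.1,
$$\beta^p\|g-Sg\|_p\lesssim[g-Sg]_{s,\beta}\lesssim M^{\tau/2}[\beta^{2m}\mathcal Ag]_{q-2m,\beta}\le M^{\tau/2}\beta^q[g]_q .$$
If $q<m$, this extends to $N^q$ by density, because point evaluations are continuous on $H^q$.

For the lower bound let $r=\min(\beta,1)$. There is $x\in\Omega$ with
$$F_n(B(x,r/2))\lesssim\lambda r^{d-2m}.$$
If $r/2\ge b$, this follows from the minimality of $\beta$. Otherwise it follows from $\int_\Omega F_n(B(x,r/2))\,dx\lesssim r^d$ and $r^{2m}\lesssim\lambda$.

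Choose a ball of radius $\ell=\epsilon r$ in $\Omega\cap B(x,r/2)$, and let $g=\psi_1$ be the function attached to it in Section 3. Comparing $Sg$ with zero in the minimization gives
$$a(Sg,Sg)\le\lambda^{-1}\int g^2dF_n\lesssim r^{d-2m}.$$
Therefore
$$|(Sg,g)|=\ell^{2m}|a(Sg,\chi_1)|\lesssim\ell^{m+d/2}r^{d/2-m}=\epsilon^\rho\ell^d .$$
For a small fixed $\epsilon$ we obtain $(g-Sg,g)\gtrsim\ell^d$. Lemma 3.2 now gives $\|g-Sg\|_p\gtrsim\ell^{d/2-p}$, while $[g]_q\lesssim\ell^{d/2-q}$. ∎

**Lemma 5.4.** *The bounds (5.2) hold for all sufficiently small $\beta$.*

*Proof.* Let $u=S\varepsilon$. We estimate its coefficients $u_j$ in two ways.

With $w=\beta^{2m}/(n\lambda)$, equation (2.1) gives $u=w\sum_k\varepsilon_kG\delta_{t_k}$. By symmetry of $G$ and (4.1),
$$Eu_j^2=\sigma^2w\|G\phi_j\|_{L_2(\nu)}^2\lesssim\frac{\sigma^2}{n\lambda}\,(\beta^{-2m}+\gamma_j)^{-1}.\tag{5.3}$$

Next let $Hz=(Sz(t_k))_{k\le n}$. Taking $v=Sz$ in (2.1) gives $(z-Hz)\cdot Hz\ge0$. Hence $I-H$, and so also its transpose, has Euclidean operator norm at most one. Taking $v=\phi_j$ in (2.1) gives
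$$\lambda\gamma_ju_j=n^{-1}\sum_k((I-H)\varepsilon)_k\,\phi_j(t_k).$$
For $\gamma_j>0$ it follows that
$$Eu_j^2\le\frac{\sigma^2}{n(\lambda\gamma_j)^2}\int\phi_j^2\,dF_n.\tag{5.4}$$

Put $\ell_i=2^{-i}\beta$. Let block $0$ consist of the $j$ with $\gamma_j\le\ell_0^{-2m}$, and block $i\ge1$ of those with $\ell_{i-1}^{-2m}<\gamma_j\le\ell_i^{-2m}$. Integrating (3.4) against Lebesgue measure shows that block $i$ has $\lesssim\ell_i^{-d}$ members. Integrating it against $F_n$ shows that $\sum\int\phi_j^2dF_n\lesssim\ell_i^{-d}$ over the block.

Use (5.3) when $\ell_i\ge b$ and (5.4) when $\ell_i<b$. This yields
$$\mathcal V\lesssim E[u]_p^2\lesssim\frac{\sigma^2}{nb^{2p+d}}\Big\{\sum_{\ell_i\ge b}(\ell_i/b)^{2m-2p-d}+\sum_{\ell_i<b}(\ell_i/b)^{4m-2p-d}\Big\}.$$
The first sum is $\lesssim\Phi(\beta/b)$. The second is bounded because $p<2m-d/2$. Since $\Phi(\beta/b)\ge\Phi(1)>0$, the upper bound follows.

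For the lower bound put $\ell=K\beta$, where $K$ is a large constant. If $\beta$ is small, then $\Omega$ contains $\asymp\ell^{-d}$ disjoint balls of radius $\ell$. Let the $i$th ball contain $n_i$ knots. Lemma 5.3 with $(p,q)=(0,m)$ gives $\|\psi_i-S\psi_i\|_0\lesssim K^{-m}\ell^{d/2}$. Fix $K$ so large that $(S\psi_i,\psi_i)\gtrsim\ell^d$.

Write $(Sz,\psi_i)=\sum_kc_{ik}z_k$. By Cauchy–Schwarz, $n_i\sum_kc_{ik}^2\gtrsim\ell^{2d}$. Lemma 3.2 and $\sum n_i\le n$ now give
$$\ell^{d+2p}\,\mathcal V\gtrsim\sum_iE(S\varepsilon,\psi_i)^2\gtrsim\sigma^2\ell^{2d}\sum_in_i^{-1}\gtrsim\sigma^2/n.\qquad∎$$

*Proof of Corollary 1.3.* Since $2m>d$, condition (1.4) is equivalent to $\beta=O(b)$. Necessity follows from Lemma 5.3. Sufficiency follows from Theorem 5.1, because either $\tau=0$ or the extra hypothesis gives $M=O(1)$. ∎

**Remarks 5.5.** (i) The limits $p<2m-d/2$ and $q>d/2$ cannot be relaxed. By (2.1), $ASz$ is a combination of point masses in $\Omega$. So $Sz\notin H^{2m-d/2}$ unless $Sz$ is a polynomial. If $q\le d/2$, smooth functions vanishing at all the knots approximate the constant $1$ in $H^q$, and the worst case bias stays away from zero.

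(ii) Remark 5.6(v) of [3] asks about an arbitrarily small loss in the exponent when $g$ violates a boundary condition. For $p\le m$ the loss can be removed. In case (I), Green's formula for $g\in H^{2m}$ reads
$$a(g,v)=(Ag,v)+\sum_{k=1}^m\int_{\partial\Omega}B_kg\;\partial_{\mathbf n}^{m-k}v ,$$
where $B_k$ has order $m+k-1$. Suppose $B_kg=0$ for $k<j$, where $1\le j\le m$. The trace inequality $\|w\|_{L_2(\partial\Omega)}^2\lesssim\|w\|_0\|w\|_1$ gives
$$[\beta^{2m}\mathcal Ag]_{-m,\beta}\lesssim\beta^{m+j-1/2}\|g\|_{2m}.$$
For $\beta\le r_0$, (4.1) then gives $\|g-Sg\|_p\lesssim\beta^{m+j-1/2-p}\|g\|_{2m}$. Such half orders are known for $d=1$ [12] and for surface spline interpolation [8].

## 6. The Effect of Clustering

**Theorem 6.1.** *Suppose Assumption 2 and (1.2) hold, $d\ge2$, and $2m\ge d+2$. There is $c>0$ with the following property. If $b\le c$, $nb^d\ge1/c$ and $2\le L\le b^{-d}$, then there are $n$ knots with $\beta\asymp b$, $M\asymp L$ and*
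$$\mathcal B\gtrsim\begin{cases}L^\tau\, b^{2(q-p)},&2m>d+2,\\[2pt] L^\tau(\log L)^{-1}\,b^{2(q-p)},&2m=d+2.\end{cases}$$

*Proof. Step 1: the knots.* We may assume $B(0,2b)\subset\Omega$. Put $\eta=1$ if $\rho>1$, and $\eta=(\log L)^{-1/2}$ if $\rho=1$. Let
$$\ell=bL^{-1/2\rho},\qquad h=\eta bL^{-1/2},\qquad y_0=h\mathbf e_d,\qquad y_i=3i\ell\,\mathbf e_1\quad(1\le i\le m).$$
Let $X$ be a maximal $b$-separated subset of $\Omega\setminus B(0,b)$.

If $L$ is bounded, spread all the knots evenly over $X$ and apply Lemma 5.3. So assume $L$ is large enough that the disjoint balls $B(y_i,\ell)$ lie in $B(0,b/2)$.

Place $\lceil nLb^d/(4m+4)\rceil$ knots at each $y_i$, and spread the others, at least $n/2$ in number, as evenly as possible over $X$. Each point of $X$ then has $F_n$-mass $\asymp b^d$. Each $y_i$ has mass
$$w\asymp Lb^d=\lambda\ell^{-2\rho}.$$
Thus $\beta\asymp b$ and $M\asymp L$.

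*Step 2: a difference functional.* Define
$$Q(v)=a(v,v)+\lambda^{-1}\int_Xv^2dF_n,\qquad T(v)=\sum_{i=0}^m(-1)^i\binom miv(y_i).$$
We claim that
$$|T(v)|\lesssim\ell^\rho Q(v)^{1/2},\qquad v\in H^m.\tag{6.1}$$
If $y_0$ is replaced by $0$, then $T$ annihilates polynomials of degree less than $m$. The Sobolev and Poincaré inequalities on $B(0,3m\ell)$ bound this modified functional by $C\ell^\rho|v|_m$.

To handle the replacement, note that $[v]_{m,b}^2\lesssim\lambda Q(v)$ by (2.3). Fourier inversion, Cauchy–Schwarz and (3.3) give
$$|v(y_0)-v(0)|^2\lesssim\lambda Q(v)\int_{\mathbb R^d}\frac{\min(1,h|\xi|)^2}{(1+b^2|\xi|^2)^m}\,d\xi .$$
The integral is $\lesssim b^{-d}(h/b)^2$ if $\rho>1$, with an extra factor $\log(b/h)$ if $\rho=1$. In both cases it is $\lesssim b^{-d}L^{-1}$. Since $\lambda b^{-d}L^{-1}=\ell^{2\rho}$, this proves (6.1).

*Step 3: a large residual.* Fix a smooth $\zeta$, supported in the open unit ball, with $\zeta(x)=x_d$ on $B(0,1/2)$. Put $g(x)=b^\rho\zeta(x/b)$. Then $g(y_0)=\eta\ell^\rho$. Because $d\ge2$, the function $g$ vanishes at every other site.

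Let $R_i=\ell^{-\rho}(g-Sg)(y_i)$ and $R=(R_0,\dots,R_m)$. Taking $v=Sg$ in (2.1) gives
$$Q(Sg)=\lambda^{-1}w\ell^{2\rho}(\eta R_0-|R|^2)\lesssim\eta|R|.$$
Now $\eta\ell^\rho=T(g)=T(g-Sg)+T(Sg)$. By (6.1),
$$\eta\lesssim|R|+(\eta|R|)^{1/2}.$$
Hence $|R_j|\gtrsim\eta$ for some $j$.

*Step 4: conclusion.* Put $\tilde g=\ell^\rho\chi((\cdot-y_j)/\ell)$, with $\chi$ as in Lemma 3.2 and $\chi(0)=1$. Since $g$ is linear on the support of $\tilde g$, we have $a(g,\tilde g)=0$. By (2.1), $a(Sg,\tilde g)=\lambda^{-1}w\ell^{2\rho}R_j$. By (2.2), the expression $a(g-Sg,\tilde g)$ is symmetric in $g$ and $\tilde g$. Therefore
$$|(g-Sg,A\tilde g)|=|(\tilde g-S\tilde g,Ag)|\gtrsim\eta .$$
Lemma 3.2, applied at the scales $\ell$ and $b$, gives
$$\|g-Sg\|_p\gtrsim\eta\ell^{m-p},\quad [g]_q\lesssim b^{m-q},\qquad \|\tilde g-S\tilde g\|_p\gtrsim\eta b^{m-p},\quad[\tilde g]_q\lesssim\ell^{m-q}.$$
Thus $\mathcal B\gtrsim\eta^2b^{2(q-p)}L^{\max(p-m,\,m-q)/\rho}$. This is the assertion when $\tau>0$. The case $\tau=0$ follows from Lemma 5.3. ∎

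## 7. Discrepancy Conditions and Extension to $q>2m$

**Assumption 3.** $F$ is a probability distribution on $\Omega$ whose density $f$ is bounded above and away from zero.

Constants may now depend on $f$. For $2m<q\le4m$, let $N^q$ consist of the $g\in N^{2m}$ for which
$$[g]_q:=[g]_{2m}+[f^{-1}\mathcal Ag]_{q-2m}<\infty .$$
This replaces the definition of Section 3 in that range. It is the domain of $(f^{-1}\mathcal A)^{q/2m}$ in $L_2(F)$, as in [3]. Put
$$\vartheta=\min\Big(1,\frac{2m-p}{d}\Big)\in\big(\tfrac12,1\big],\qquad \kappa=d+\frac{(q-2m)_+}{\vartheta}.$$

**Theorem 7.1.** *Suppose Assumptions 1–3 hold, $0\le p<2m-d/2$, and $\max(p,d/2)<q\le2m+p$.*

*(i) For each $K$ there are $C,b_0>0$ such that $d_n\le Kb^\kappa$ and $b\le b_0$ imply*
$$E\|g_{n\lambda}-g\|_p^2\le C\big(\lambda^{(q-p)/m}[g]_q^2+\sigma^2n^{-1}\lambda^{-(2p+d)/2m}\big).$$

*(ii) Suppose also that $f\in C^\infty(\Omega)$, $\lambda\to0$ and $n^{-1/2}=O(b^\kappa)$. For every $L_n\to\infty$ there are knot sets with $d_n\le L_nb^\kappa$ for large $n$ and $\mathcal B/\lambda^{(q-p)/m}\to\infty$. If $q>2m$, the divergence occurs for a single $g\in C_c^\infty(\Omega)$.*

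Write $\mu=F-F_n$ and $\eta=d_n/b^d$. Every half-open coordinate box has $\mu$-mass at most $2^dd_n$ in absolute value. As in [3, Lemma 4.2], integration by parts gives
$$\Big|\int W\,d\mu\Big|\le d_n\|\partial_1\cdots\partial_dW\|_{L_1(\mathbb R^d)}.\tag{7.1}$$
This holds for $W\in C_c^\infty(\mathbb R^d)$, and by density for products of two functions in $H^d(\mathbb R^d)$.

**Lemma 7.2.** *If $\eta\le K$ and $b$ is small enough, then $\beta\asymp b$, $M\lesssim1$, and*
$$[v\mu]_{-s,b}\lesssim\eta^{\min(1,s/d)}[v]_{s,b},\qquad d/2<s\le2m.\tag{7.2}$$
*The constants depend also on $K$ and $s$.*

*Proof.* For $x\in\Omega$ and $r\le1$, comparison with cubes gives $F_n(B(x,r))\ge cr^d-2^dd_n$. Similarly $F_n(B(x,r))\lesssim r^d+d_n$ for all $x$. The assertions about $\beta$ and $M$ follow.

By monotonicity it suffices to prove (7.2) for $s\le d$. By (3.3) it is enough to bound $\int UV\,d\mu$ when $\|U\|_{s,b},\|V\|_{s,b}\le1$. Let $\ell=d_n^{1/d}\lesssim b$. Write $U=U_1+U_2$, where $\hat U_1$ is the restriction of $\hat U$ to $|\xi|\le1/\ell$, and split $V$ in the same way.

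Interpolation between orders $0$ and $d$ gives
$$\|D^\alpha U_1\|_{L_2}\lesssim(\ell^{s-d}b^{-s})^{|\alpha|/d},\qquad |\alpha|\le d,$$
and likewise for $V_1$. By (7.1) and Leibniz's rule, $|\int U_1V_1d\mu|\lesssim(\ell/b)^s$.

Balls of radius $\ell$ have $(F+F_n)$-mass $\lesssim\ell^d$. By Lemma 3.1 at scale $\ell$, the $L_2(F+F_n)$ norms of $U_2$ and $V_2$ are $\lesssim(\ell/b)^s$, and those of $U_1$ and $V$ are $\lesssim1$. So the remainder $U_2V+U_1V_2$ also contributes $\lesssim(\ell/b)^s=\eta^{s/d}$. ∎

*Proof of Theorem 7.1(i).* Lemma 7.2 and Theorem 5.1 give the variance bound, and also the bias bound for $q\le2m$. It remains to treat the bias for $q>2m$.

Put $G_n=(\lambda\mathcal A+F_n)^{-1}=\lambda^{-1}\beta^{2m}G$ and $\vartheta_0=\min(1,m/d)>1/2$. We claim that
$$[G_n\phi]_{p,b}\lesssim[\phi]_{p-2m,b}+\eta^{\vartheta_0}[\phi]_{-m,b}.\tag{7.3}$$
For $p\ge m$ this follows from Theorem 4.1. For $p<m$, let $v=(1+\lambda\mathcal A)^{-1}\phi$. Then
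$$G_n\phi-v=G_n\big((1-f)v+v\mu\big).$$
By (4.1) and (7.2), $[G_n\phi-v]_{m,b}\lesssim\|v\|_0+\eta^{\vartheta_0}[v]_{m,b}$. Now (3.1) gives (7.3).

Let $s=q-2m\in(0,p]$ and $[g]_q\le1$. Put $u=f^{-1}\mathcal Ag$ and split $u$ at scale $b$. Then
$$\lambda^{-1}(g-Sg)=G_n(fu)=u'+G_n\phi,\qquad \phi=fu''-\lambda\mathcal Au'+u'\mu .$$
By (3.2),
$$\|u'\|_p\lesssim b^{s-p},\qquad\|fu''-\lambda\mathcal Au'\|_0\lesssim b^s,\qquad[u']_{2m,b}\lesssim1.$$
Hence (7.2) and (7.3) give
$$[G_n\phi]_{p,b}\lesssim b^s+\eta^\vartheta+\eta^{2\vartheta_0}\lesssim b^s,$$
because $\eta\le Kb^{s/\vartheta}$ and $2\vartheta_0>\vartheta$. Thus $\|g-Sg\|_p\lesssim\lambda b^{s-p}=b^{q-p}$. ∎

*Proof of Theorem 7.1(ii).* We may decrease $L_n$ so that $L_n\le\log(1/b)$. By Kiefer's inequality [10], an independent sample from any distribution on $\mathbb R^d$ has Kolmogorov discrepancy at most $C_dn^{-1/2}$ with positive probability.

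*The case $q\le2m$.* Start with such a sample from $F$. Choose a cube in $\Omega$ of side $cL_n^{1/d}b$, and move all its knots elsewhere in $\Omega$. For small $c$ and large $n$, the new discrepancy is at most $L_nb^d$. The empty cube forces $\beta\gtrsim L_n^{1/d}b$, and Lemma 5.3 applies.

*The case $q>2m$.* Put $\eta_*=L_nb^{\kappa-d}$, which tends to zero. With a small fixed $c>0$, let
$$(\ell,\epsilon)=(b,\;c\eta_*)\ \text{ if }\vartheta=1,\qquad(\ell,\epsilon)=(b\eta_*^{1/d},\;c)\ \text{ if }\vartheta<1 .$$
In both cases $\ell\le b$ for large $n$, $\epsilon\ell^d=cL_nb^\kappa$, and $\lambda=o(\epsilon)$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $|\chi|\le1$, and set
$$\omega=\ell^d\,\partial_1\cdots\partial_d\big[\chi(x)\cos((x_1+\dots+x_d)/\ell)\big].$$
Then $\omega$ is uniformly bounded, $\int\omega=0$, and $\int\omega^2\to\frac12\int\chi^2$.

For small $c$, the function $f-\epsilon\omega$ is a probability density, and its distribution function is within $\epsilon\ell^d$ of $F$. Choose distinct knots with discrepancy $O(n^{-1/2})$ from this distribution. Then $d_n\le L_nb^\kappa$ for large $n$. Applying (7.1) to the sampling error gives
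$$\int\omega\,d\mu=\epsilon\int\omega^2+O(b^\kappa\ell^{-d})\gtrsim\epsilon.\tag{7.4}$$

Fix $g\in C_c^\infty(\Omega)$ with $Ag=f$ near the support of $\chi$. To obtain it, convolve a cutoff of $f$ with a fundamental solution of $A$ and cut off again. Put $u=Ag/f$ and $y=\lambda^{-1}(g-Sg)$. Then $u\omega=\omega$ and $(\lambda\mathcal A+F_n)y=fu$. Testing this equation with $\omega$ gives
$$\int\omega\,d\mu=\lambda(y,A\omega)+(y,f\omega)-(u,f\omega)-\int(y-u)\,\omega\,d\mu.\tag{7.5}$$

We show that the last term is $o(\epsilon)$. Since $y-u=G_n(u\mu-\lambda Au)$, the bounds (4.1) and (7.2) give $[y-u]_{m,b}\lesssim\eta_*^{\vartheta_0}+\lambda$.

- If $\vartheta=1$, then $[\omega]_{m,b}\lesssim1$. By (7.2) the term is $O(\eta_*^{2\vartheta_0}+\lambda)=o(\epsilon)$.
- If $\vartheta<1$, the term is $\lesssim\|y-u\|_{L_2(F+F_n)}$. This tends to zero by Lemma 3.1, while $\epsilon$ is constant.

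Both $f\omega$ and $\ell^{2m}A\omega$ have the form $\operatorname{Re}(\zeta_\ell e^{i(x_1+\dots+x_d)/\ell})$, with $\zeta_\ell$ in a bounded subset of $C_c^\infty(\Omega)$. Integration by parts and interpolation show that their inner products with any $v$ are $\lesssim\ell^t\|v\|_t$, for $0\le t\le2m$. Thus $(u,f\omega)=O(\ell^{2m})=o(\epsilon)$, and
$$|\lambda(y,A\omega)|+|(y,f\omega)|\lesssim(\lambda\ell^{-2m}+1)\,\ell^p\|y\|_p\lesssim\ell^{p-2m}\|g-Sg\|_p .$$
Combining these estimates with (7.4) and (7.5), we conclude that
$$\|g-Sg\|_p\gtrsim\epsilon\ell^{2m-p}=cL_n^\vartheta\,b^{q-p}.\qquad∎$$

**Remarks 7.3.** Take $\lambda\asymp n^{-2m/(2q+d)}$, so that $n^{-1/2}\asymp b^{q+d/2}$.

(i) We always have $\kappa<q+d/2$. For $q\le2m$ this is the condition $q>d/2$. For $q>2m$ it follows from $\vartheta>1/2$ and $q-2m<2m-d/2$. Hence, for smooth $f$, the condition $d_n=O(b^\kappa)$ is the weakest bound on the discrepancy that guarantees the rate $n^{-2(q-p)/(2q+d)}$ over the unit ball of $N^q$. Also $d_n=O(n^{-1/2})$ suffices throughout the range of Theorem 7.1, whereas Remark 5.6(vi) of [3] requires $q>2d$ for such knots.

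(ii) Under the hypotheses of [3, Theorem 5.1] we have $\vartheta=1$ and $\kappa=d+(q-2m)_+$. If $q\le2m+3d/2$, then $\kappa\le5d/2$, and that theorem follows from Theorem 7.1(i). If $q>2m+3d/2$, apply Theorem 7.1(ii) with $L_n=\log n$. It gives knots with $d_n=o(b^{5d/2})$ and a fixed $g\in C_c^\infty(\Omega)$ for which (1.1) fails. The values $d=1$, $m=p=2$, $q=6$ are an example. The gap in [3] is in Lemma 5.4, where the bias estimate in $\|\cdot\|_d$ is used outside its range $q\le2m+d$.
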